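\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{natbib}

\newcommand{\OPT}{\mathcal{OPT}}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Asymmetric $k$-center under Perturbation Resilience:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric $k$-center has no constant-factor approximation in the worst case unless $P=NP$. Nevertheless, Balcan, Haghtalab, and White proved that it can be solved exactly in polynomial time on \emph{2-perturbation resilient} instances, those whose optimal clustering survives any stretching of the distances by factors of at most 2.

In this work, we give a simpler proof of their theorem, with a simpler algorithm. The algorithm is farthest-first traversal with one change: instead of opening the farthest point, it opens the center-capturing vertex nearest to that point. The analysis uses a single perturbation, given by an explicit formula. This perturbation obeys the triangle inequality, so the same proof works under the weaker assumption of metric perturbation resilience.

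We also give short proofs of the two results that accompany the theorem: the constant 2 is best possible unless $NP=RP$, and resilient regions can be recovered from an otherwise arbitrary instance while keeping a worst-case approximation guarantee.
\end{abstract}

\section{Introduction}

In $k$-center clustering, one chooses $k$ of the $n$ input points as centers so as to minimize the largest distance from the centers to an input point. The worst-case complexity of the problem is well understood. For symmetric distances the best possible approximation ratio is 2, and for asymmetric distances it is $\Theta(\log^* n)$ under standard complexity assumptions.

One way to get past these barriers is to assume that the optimal clustering is stable. Following \citet{bilu}, an instance is \emph{$\alpha$-perturbation resilient} ($\alpha$-PR) if its optimal clustering remains the unique optimum whenever each distance is multiplied by its own factor from $[1,\alpha]$. The main theorem of \citet{bhw} is that 2-PR instances of asymmetric $k$-center can be solved exactly in polynomial time. This holds even if resilience is required only against perturbations that obey the triangle inequality.

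Their algorithm restricts attention to a set $A$ of points that behave symmetrically. It forms a ball around each point of $A$, discards balls by two pruning rules, and then reinserts the points outside $A$. The analysis proves three structural properties, each with a perturbation tailored to the configuration being ruled out. A further lemma on shortest-path completions then restores the triangle inequality. A later proof by \citet{cg} goes through the linear programming relaxation. Our goal is to show that one perturbation and one greedy loop are enough.

\subsection{Our results and techniques}

We summarize the proofs below, and compare them with the original ones in Table~\ref{tab:compare}.

\paragraph{One perturbation.}
Let $r^*$ be the optimal radius. Double every distance below $r^*$, raise every distance in $[r^*,2r^*]$ to $2r^*$, and leave the larger distances alone. This preserves the triangle inequality, never reverses the order of two distances, and makes all 2-approximate solutions optimal at once (Lemma~\ref{lem:flat}). The analysis of our algorithms uses no other perturbation.

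\paragraph{$k$-center under 2-perturbation resilience.}
It is therefore enough to find a 2-approximation. \citet{bhw} point out that running a symmetric 2-approximation algorithm on $A$ does not work: a point can be within $2r^*$ of everything that $A$ retains from another cluster. Our observation is that the points \emph{outside} $A$ reveal such a missed cluster. So we look for the farthest point in the whole instance, and use $A$ only to choose a center for it. Until the cost drops to $2r^*$, every step reaches a new optimal cluster (Theorem~\ref{thm:main}). The complete proof of the main theorem consists of Lemma~\ref{lem:flat} and Section~\ref{sec:main}, and relies on no outside result.

\paragraph{Hardness under $(2-\delta)$-perturbation resilience.}
In Section~\ref{sec:hard}, we prove the matching lower bound, including the condition on cluster sizes, by one direct reduction from Unambiguous-3SAT.

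\paragraph{Local perturbation resilience.}
In Section~\ref{sec:local}, we derive the guarantees for partially resilient instances from the same two lemmas. The worst-case approximation algorithm enters only as a black box. As a by-product, the ratio $O(\log^* n)$ in the original statement becomes $O(\log^* k)$.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}||p{6.2cm}|p{5.2cm}|}
\hline
\textbf{Result} & \textbf{\citet{bhw}} & \textbf{This paper}\\ \hline\hline
Exact solution under 2-PR & Three families of perturbations; balls, two pruning rules, reinsertion (Thm.~3.5) & One perturbation; one greedy loop (Thm.~\ref{thm:main})\\ \hline
Metric version & Shortest-path completion (Cor.~4.3) & No further argument\\ \hline
Hardness below 2 & Chain of reductions through planar 3-dimensional matching (Thm.~3.6) & One reduction (Thm.~\ref{thm:hard})\\ \hline
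Local version & Two algorithms; three more families of perturbations (Thms.~5.2 and 5.6) & One algorithm; no new perturbation (Thm.~\ref{thm:local})\\ \hline
\end{tabular}
\caption{Ingredients of the proofs. Numbers in the middle column refer to the full arXiv version.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Clustering.}
Farthest-first traversal is due to \citet{gonzalez}. The step of opening a permitted center close to a far-away point goes back to the $k$-supplier algorithm of \citet{hs}, and \citet{hkmr} combine it with farthest-first traversal in a geometric setting. Center-capturing vertices come from the $O(\log^* n)$-approximation for asymmetric $k$-center by \citet{pv}. \citet{archer} improved the ratio to $O(\log^* k)$, and \citet{chuzhoy} proved the matching lower bound.

\paragraph{Perturbation resilience.}
For symmetric center-based objectives, exact algorithms were given under resilience $3$ by \citet{abs}, under $1+\sqrt2$ by \citet{bl}, and under $2$ by \citet{amm}, who also introduced metric perturbation resilience. \citet{cg} proved that the standard relaxation of symmetric and asymmetric $k$-center has no integrality gap under 2-metric perturbation resilience. This also yields a certificate of optimality, which we do not provide.

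\paragraph{Ideas taken from earlier proofs.}
The fact that $\alpha$-approximations are optimal under $\alpha$-PR is due to \citet{bhw}. The two properties in Lemma~\ref{lem:swap}, the local model, and the notion of CCV-proximity used in Section~\ref{sec:local} are from that paper and from \citet{bw}. Deducing structure by exchanging centers inside a 2-approximation appears in \citet{cg}, as does a separate treatment of solutions with only $k-1$ centers. The use of perfect dominating sets for hardness follows \citet{br} and \citet{bhw}. Our contributions are the single perturbation, the greedy algorithm for this problem and its analysis, the direct reduction, and the black-box construction in Section~\ref{sec:local}. We do not revisit the separate results of \citet{bhw} on $(\alpha,\epsilon)$-perturbation resilience.

\section{Preliminaries and basic properties}

A \emph{distance function} on a set $S$ of $n$ points is a map $d:S\times S\to\mathbb{R}_{\ge0}$ such that $d(u,v)=0$ exactly when $u=v$, and $d(u,w)\le d(u,v)+d(v,w)$ for all $u,v,w$. It need not be symmetric. An instance consists of $S$, $d$, and an integer $1\le k<n$ (the case $k=n$ is trivial). For $X\subseteq S$, write
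\[
d(X,p)=\min_{x\in X}d(x,p),\qquad \cost(X)=\max_{p\in S}d(X,p),
\]
with $d(\emptyset,p)=\infty$. Distances are measured from the center to the point, so a point of $X$ \emph{nearest} to $p$ is one minimizing $d(x,p)$.

A \emph{Voronoi partition} of $X$ assigns each point of $S$ to a nearest center in $X$. Every way of breaking ties gives a Voronoi partition, and each of its parts, or \emph{tiles}, contains exactly one center. An \emph{optimal clustering} is a Voronoi partition of a cheapest set of exactly $k$ centers. We fix one, $\OPT=\{C_1,\dots,C_k\}$, with centers $C=\{c_1,\dots,c_k\}$, where $c_i\in C_i$, and radius $r^*=\cost(C)>0$.

An \emph{$\alpha$-perturbation} of $d$ is a function $d'$ with $d\le d'\le\alpha d$ pointwise. It is an \emph{$\alpha$-metric perturbation} if it is also a distance function. In the symmetric problem, perturbations are required to be symmetric.

\begin{definition}[Perturbation resilience]
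A cluster $C_i$ is \emph{$\alpha$-metric perturbation resilient} ($\alpha$-MPR) if it is a tile of every optimal clustering under every $\alpha$-metric perturbation. The instance is $\alpha$-MPR if all its clusters are, that is, if $\OPT$ is the unique optimal clustering under every $\alpha$-metric perturbation. Allowing all $\alpha$-perturbations gives the definition of \emph{$\alpha$-PR}.
\end{definition}

Since $\alpha$-PR implies $\alpha$-MPR, we prove the algorithmic results under MPR and the lower bound under PR. We end this section with the perturbation on which the algorithmic results rest.

\begin{lemma}\label{lem:flat}
Given $\alpha\ge1$, define
\[
d'(u,v)=\varphi(d(u,v)),\qquad\text{where}\qquad \varphi(t)=\max\{t,\ \min\{\alpha t,\alpha r^*\}\}.
\]
Let $X$ be any set of $k$ centers with $\cost(X)\le\alpha r^*$. Then each $\alpha$-MPR cluster is a tile of every Voronoi partition of $X$, whether taken under $d$ or under $d'$.
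\end{lemma}

\begin{proof}
We have $t\le\varphi(t)\le\alpha t$. The triangle inequality is preserved by scaling, by truncating at a positive constant, and by taking the maximum of two distance functions. Hence $d'$ is an $\alpha$-metric perturbation, and it is symmetric if $d$ is.

Since $\varphi$ is nondecreasing, a set of cost $t$ under $d$ has cost $\varphi(t)$ under $d'$, and the optimal cost under $d'$ is $\varphi(r^*)$. Since $\varphi$ is constant on $[r^*,\alpha r^*]$, the set $X$ is optimal under $d'$. This proves the claim for Voronoi partitions under $d'$. By monotonicity again, every Voronoi partition under $d$ is also one under $d'$.
\end{proof}

In particular, any 2-approximation algorithm for symmetric $k$-center returns every 2-MPR cluster. From here on, we use the lemma with $\alpha=2$.

\section{$k$-center under perturbation resilience}

In this section, we first prove the main theorem, and then show that the constant 2 cannot be lowered.

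\subsection{Asymmetric $k$-center under 2-PR}\label{sec:main}

With symmetric distances, every point covers its own optimal cluster within radius $2r^*$. With asymmetric distances, the triangle inequality gives only the following:
\begin{equation}\label{eq:cover}
\text{if } d(a,c_i)\le r^*, \text{ then } d(a,p)\le 2r^* \text{ for all } p\in C_i.
\end{equation}
To find such points $a$ without knowing $c_i$, define
\[
A_r=\{a\in S\mid \text{for all } q\in S,\ d(q,a)\le r \text{ implies } d(a,q)\le r\}.
\]
The points of $A=A_{r^*}$ are called \emph{center-capturing vertices} (CCVs). If $a\in A\cap C_i$, then $d(c_i,a)\le r^*$ and hence $d(a,c_i)\le r^*$. Thus \eqref{eq:cover} applies to every $a\in A\cap C_i$. Algorithm~\ref{alg:main} collects one such point from each cluster.

\begin{algorithm}[H]
\caption{\textsc{Farthest point, nearest CCV}}\label{alg:main}
\textbf{Input:} Asymmetric $k$-center instance $(S,d,k)$.

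For each value $r$ taken by $d$ such that $A_r\ne\emptyset$:
\begin{itemize}
\item Set $X=\emptyset$.
\item Repeat $k$ times: pick $p\in S$ maximizing $d(X,p)$, and add to $X$ a point of $A_r$ nearest to $p$.
\item Pad $X$ arbitrarily to $k$ distinct points, and record it.
\end{itemize}
\textbf{Output:} A Voronoi partition of the cheapest recorded set.
\end{algorithm}

We need to know that a CCV nearest to $p$ lies in the cluster of $p$. This follows by exchanging centers in Lemma~\ref{lem:flat}.

\begin{lemma}\label{lem:swap}
Let $C_i$ be a 2-MPR cluster.
\begin{enumerate}
\item If $d(q,c_i)\le r^*$, then $q\in C_i$. In particular, $c_i\in A$.
\item If $p\in C_i$, $a\in A\cap C_i$, and $b\in A\setminus C_i$, then $d(a,p)<d(b,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Suppose $q\notin C_i$. The set $X=(C\setminus\{c_i\})\cup\{q\}$ avoids $C_i$, and it has cost at most $2r^*$ by \eqref{eq:cover}. If $|X|=k$, this contradicts Lemma~\ref{lem:flat}, because every tile contains a center.

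Otherwise $X=C\setminus\{c_i\}$. Take a point $w$ with $d(C,w)=r^*$, and note that $w\notin C$. We have $d'(X,w)\le 2r^*=d'(C,w)$, so some Voronoi partition of $C$ under $d'$ assigns $w$ to a center other than $c_i$. By Lemma~\ref{lem:flat}, the tile of $c_i$ in this partition is $C_i$, so $w\notin C_i$. Now $X\cup\{w\}$ has $k$ points and avoids $C_i$, giving the same contradiction.

Thus $d(q,c_i)\le r^*$ implies $q\in C_i$, and therefore $d(c_i,q)\le r^*$. This says that $c_i\in A$.

\emph{Part 2.} Let $b\in C_j$. In $C$, replace $c_i$ by $a$ and $c_j$ by $b$. By \eqref{eq:cover}, the resulting $k$ centers have cost at most $2r^*$. By Lemma~\ref{lem:flat}, the tile of $a$ is $C_i$ however ties are broken. So $a$ is the only one of these centers nearest to $p$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time and returns $\OPT$ on every 2-MPR instance of asymmetric $k$-center, and hence on every 2-PR instance.
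\end{theorem}

\begin{proof}
There are at most $n^2$ values of $r$, and each takes $O(n^2)$ time. Consider the value $r=r^*$.

Suppose an iteration starts with $\cost(X)>2r^*$, and let $C_i$ be the cluster of the chosen point $p$. Since $X\subseteq A$ and $d(X,p)>2r^*$, \eqref{eq:cover} shows that $X$ has no point in $C_i$. By Lemma~\ref{lem:swap} with $a=c_i$, the point added to $X$ lies in $C_i$. So every such iteration adds a CCV from a new cluster.

Either some iteration starts with cost at most $2r^*$, or after $k$ iterations $X$ has a CCV in every cluster, and then its cost is at most $2r^*$ by \eqref{eq:cover}. Adding points never increases the cost. Hence the cheapest recorded set has cost at most $2r^*$, and its Voronoi partition is $\OPT$ by Lemma~\ref{lem:flat}.
\end{proof}

Optimal centers can then be found by choosing the best single center in each cluster. If we also record the $k$ centers returned by any approximation algorithm, the proof is unchanged, and the output has that algorithm's ratio on all instances.

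\subsection{Hardness of $k$-center under $(2-\delta)$-PR}\label{sec:hard}

We use the theorem of \citet{vv} in its standard form for 3SAT: if a polynomial-time algorithm accepts every 3-CNF formula with exactly one satisfying assignment and rejects every unsatisfiable one, then $NP=RP$.

\begin{theorem}\label{thm:hard}
Let $0<\delta\le1$. Unless $NP=RP$, no polynomial-time algorithm finds $\OPT$ on all $(2-\delta)$-PR instances of symmetric $k$-center, even if every optimal cluster is promised to have at least $\frac{n}{2k}$ points.
\end{theorem}

\begin{proof}
Given a 3-CNF formula with $k$ nonempty clauses, build a graph as follows.
\begin{itemize}
\item For each clause $j$, create a clique $T_j$ with one vertex for each assignment to the variables of that clause which satisfies it.
\item For each ordered pair $(i,j)$ of distinct clauses and each variable $x$ they share, create a \emph{checker}. Join it to the vertices of $T_i$ with $x=1$ and to the vertices of $T_j$ with $x=0$.
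\item Let $L$ be one more than the number of vertices so far, so that $L>k$. For each $j$, add $L$ \emph{private} vertices, each adjacent to exactly the vertices of $T_j$.
\end{itemize}
A dominating set of size $k$ meets every $T_j$, since otherwise it would contain all $L$ private vertices of $T_j$. So it consists of one assignment $t_j\in T_j$ for each $j$. If $t_i$ sets $x=0$ and $t_j$ sets $x=1$, then the checker for $(i,j)$ and $x$ is not dominated. If instead the $t_j$ agree on all shared variables, then every other vertex has exactly one neighbor among them. Thus dominating sets of size $k$ correspond bijectively to satisfying assignments.

Give distinct vertices distance 1 if they are adjacent and 2 otherwise. This is a metric. Under any $(2-\delta)$-perturbation, edges have length less than 2 and non-edges have length at least 2. Suppose the formula has exactly one satisfying assignment. Then under every such perturbation, the corresponding dominating set is the only optimal set of centers, and each other vertex is assigned to its unique neighbor in that set. So the instance is $(2-\delta)$-PR. Moreover, $n\le(k+1)L\le 2kL$, and each cluster has at least $L\ge\frac n{2k}$ points.

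Now run the supposed algorithm up to its time bound. Accept if it returns a partition into $k$ clusters, each containing a vertex adjacent to all its other members. This accepts every uniquely satisfiable formula and no unsatisfiable one.
\end{proof}

\section{$k$-center under local perturbation resilience}\label{sec:local}

In this section, only some of the optimal clusters need be resilient. Lemma~\ref{lem:flat} already settles the symmetric case, so we consider asymmetric instances. As in \citet{bhw}, the algorithm is given $r^*$, which is one of at most $n^2$ values, and its output need not be a Voronoi partition.

Let $\mathcal B$ be any polynomial-time $\beta$-approximation algorithm for asymmetric $k$-center. By \citet{archer}, one can take $\beta=O(\log^*k)$. Let $D$ be the digraph on $S$ with an arc $u\to v$ whenever $d(u,v)\le r^*$. Note that an arc between two CCVs is always present in both directions.

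\begin{definition}[\citealp{bw}]
A point $a\in A$ satisfies \emph{CCV-proximity} if $d(a,v)<d(b,v)$ whenever $v\to a$, $b\in A$, and $a\not\to b$.
\end{definition}

The idea is to choose centers for the resilient clusters first, and then force $\mathcal B$ to keep them by making them unreachable from other points. Clusters are then grown along arcs. In a \emph{growth step}, all unassigned points act simultaneously: each such point $p$ looks at the current clusters that have an arc of $D$ to $p$, if there are any, and joins one whose center is nearest to $p$.

\begin{algorithm}[H]
\caption{\textsc{Asymmetric $k$-center under local perturbation resilience}}\label{alg:local}
\textbf{Input:} Asymmetric $k$-center instance $(S,d,k)$, optimal radius $r^*$.
\begin{enumerate}
\item Among the points satisfying CCV-proximity, greedily choose a maximal set $X$ with no arc between two distinct members.
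\item Let $h(u,v)$ be the least number of arcs on a path from $u$ to $v$ in $D$ that uses no arc ending in $X$, truncated at $2\beta+1$ (also when there is no such path). Run $\mathcal B$ on $(S,h,k)$ to get centers $Y$.
\item Start a cluster at each point of $X$, and perform two growth steps. Then start a cluster at each unassigned point of $Y$, and perform growth steps until all points are assigned.
\end{enumerate}
\textbf{Output:} The resulting clusters, each centered at its starting point.
\end{algorithm}

\begin{theorem}\label{thm:local}
On every instance, Algorithm~\ref{alg:local} runs in polynomial time and has the following guarantees.
\begin{enumerate}
\item It outputs at most $k$ clusters, each of radius at most $(2\beta+2)r^*$.
\item Each 2-MPR cluster is contained in an output cluster that meets no other 2-MPR cluster.
\item If $C_i$ is 2-MPR, and so is every optimal cluster that receives an arc from $C_i$, then $C_i$ is output exactly.
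\end{enumerate}
\end{theorem}

\begin{proof}
First, $X$ has at most one point in each optimal cluster $C_j$. Indeed, if $a,b\in X\cap C_j$ were distinct, CCV-proximity with $v=c_j$ would give both $d(a,c_j)<d(b,c_j)$ and $d(b,c_j)<d(a,c_j)$.

\emph{Part 1.} As a truncated shortest-path distance, $h$ is a distance function. In $C$, replace $c_j$ by the point $x\in X\cap C_j$ whenever there is one. The resulting $k$ centers include $X$. They reach every other point $p\in C_j$ using at most the two arcs $x\to c_j$ and $c_j\to p$, and no arc used ends in $X$. So the optimal cost under $h$ is at most 2, and the cost of $Y$ under $h$ is at most $2\beta$, which is below the truncation.

Thus every point is reached from $Y$ by at most $2\beta$ arcs, none ending in $X$. This forces $X\subseteq Y$, so at most $k$ clusters are started. Once all of $Y$ is assigned, at most $2\beta$ further growth steps assign every point. Hence the running time is polynomial, and each point is reached from its center by at most $2\beta+2$ arcs of $D$.

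\emph{Part 2.} Let $C_i$ be 2-MPR. By Lemma~\ref{lem:swap}, $c_i$ satisfies CCV-proximity, since $v\to c_i$ implies $v\in C_i$, and $c_i\not\to b$ implies $b\notin C_i$. By maximality, some $x\in X$ has $x\to c_i$, where possibly $x=c_i$. By Lemma~\ref{lem:swap} again, $x\in C_i$, and $x$ is the unique point of $X$ nearest to each $p\in C_i$.

Let $p\in C_i\setminus\{x\}$. If $x\to p$, then $p$ joins the cluster of $x$ in the first growth step. In particular, this cluster then contains $c_i$. If $x\not\to p$, then no point of $X$ has an arc to $p$. So $p$ waits until the second step, when it joins the cluster of $x$ through the arc $c_i\to p$. Thus $C_i$ lies in an output cluster whose center is in $C_i$, and different 2-MPR clusters lie in different output clusters.

\emph{Part 3.} Suppose the cluster of $x$ is larger than $C_i$, and let $p$ be a point outside $C_i$ that joins it earliest. Then $p$ receives an arc from $C_i$, so it belongs to another 2-MPR cluster. This contradicts Part 2.
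\end{proof}

\section{Conclusion}

Exact recovery for asymmetric $k$-center under 2-perturbation resilience follows from the classical analysis of farthest-first traversal, once each farthest point is replaced by its nearest center-capturing vertex. The proof also shows how little of the assumption is needed: it is enough that $\OPT$ be the unique optimal clustering under the one distance function $\max\{d,\min\{2d,2r^*\}\}$. Unlike its symmetric counterpart, Algorithm~\ref{alg:main} tries every candidate radius. It would be interesting to know whether this search can be avoided.

\end{document}
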